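# Transfer Learning Beyond the Invariance Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a small error under a source distribution $P$ forces a small error under a target distribution $Q$ that $P$ covers only in part. Kalavasis, Zadik and Zampetakis showed that this happens for low-degree polynomials when $Q$ is log-concave. Their Boolean analogue rests on the invariance principle, and needs influences that are exponentially small in the degree.

Our main result is a transfer inequality for *every product distribution* and *every sum of arbitrary functions of at most $d$ variables*. It is dimension-free, and it only needs the largest jump caused by resampling one coordinate to be *polynomially* small in $d$. This gives a Carbery–Wright-type inequality on arbitrary product spaces that remains informative when $d$ is a power of the dimension.

On the Boolean hypercube we prove two sharper forms. A seen set of mass $\alpha$ suffices once the relative jump is below $c\alpha/d$, which is optimal in $\alpha$ and, up to a logarithm, in $d$. For fixed degree and maximum influence $\tau$, we prove the optimal small-ball bound $O_d(\varepsilon^{1/d}+\sqrt\tau)$. It lowers the required seen mass from $\tau^{\Theta(1/d)}$ to the correct order $\sqrt\tau$.

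The main new tool is a change-of-measure inequality for polynomials, proved with weighted Gram determinants.

## 1. Introduction

In transfer learning, a regressor $\hat f$ is fitted to a function $f^\star$ on data from a source $P$ and is evaluated under a target $Q$. Write $f=\hat f-f^\star$ and $\|f\|_Q^2=\mathbb E_Qf^2$. Changing the measure gives
$$\|f\|_Q^2\le \|dQ/dP\|_\infty\,\|f\|_P^2 .$$
This says nothing if part of the target population is never observed, as in truncated statistics or in Generalization on the Unseen [ABLR23].

Kalavasis, Zadik and Zampetakis [KZZ24] observed that the opposite condition, $dP/dQ\le1/\alpha$, can be enough. It holds, for example, when $P$ is $Q$ conditioned on a seen set of mass $\alpha$. For log-concave $Q$ and polynomials of degree $d$, they deduced from the Carbery–Wright inequality [CW01] that
$$\|f\|_Q\le d^{O(d)}\alpha^{-d}\,\|f\|_P. \tag{1.1}$$
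On $\{-1,1\}^n$ this fails for $f=1+x_1$. They recovered it for $f$ of unit variance and maximum influence $\tau$, provided $\alpha\ge Cd\,\tau^{1/8d}$. Since $\tau\ge1/n$, this condition forces $d\log d=O(\log n)$. They asked whether transfer extends beyond polynomials, and whether maximum influence is the quantity that explains it. Both questions lead to the following one.

> *What governs transfer when there is neither log-concavity nor a Gaussian approximation?*

### 1.1. Summary of Contributions

We say that $f$ has *order $d$* if it is a sum of functions of at most $d$ coordinates each. Its *jump* $J(f)$ is defined by
$$J(f)^2=\mathbb E\,\max_i\big(f(X)-f(X^{\{i\}})\big)^2,$$
where $X\sim Q$ and $X^{\{i\}}$ is $X$ with coordinate $i$ resampled. Up to a constant, maximum influence is the same expression with the maximum outside the expectation.

**Transferability in Arbitrary Product Spaces.**

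**Informal Theorem 1** (see Theorem 2.1). *For every product distribution $Q$, every $P$ with $dP/dQ\le1/\alpha$, and every $f$ of order $d$,*
$$\|f\|_Q\le(2d/\alpha)^{O(d)}\,\|f\|_P+\mathrm{poly}(d/\alpha)\,J(f).$$

The coordinates may be discrete, heavy-tailed or multimodal. The summands of $f$ may be ReLU networks, decision trees or any other square-integrable functions. The first coefficient has the same form as in (1.1). The second is polynomial in $d$, which is impossible if jumps are replaced by influences.

**Sharp Transferability in the Boolean Domain.**

**Informal Theorem 2** (see Theorems 3.1 and 3.2). *If moreover $Q$ is uniform on $\{-1,1\}^n$, then*
$$\|f\|_Q\le e^{O(d^2/\alpha^2)}\|f\|_P+O(d/\alpha)\,J(f),$$
$$\|f\|_Q\le C_d\Big(\alpha^{-d}\|f\|_P+\alpha^{-1}\sqrt{\mathrm I_{\max}(f)}\Big).$$

In the first inequality, the factor $d/\alpha$ is optimal in $\alpha$ and within $O(\log d)$ of optimal in $d$. In the second, both powers of $\alpha$ are optimal. We give two applications.

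1. **Pooled neural networks.** Networks that pool many bounded local units transfer, whatever their activation functions.
2. **Generalization on the Unseen.** For fixed degree, we determine the minimax error of recovering a low-influence target from a seen set of given mass.

**Techniques.** We attach to a weight $h$ on the hypercube a geometric average $\Phi(h)$ of the log-determinants of its Gram matrices. Minkowski's determinant inequality shows that $\Phi(h)$ controls the mean of $\log h$ under every weakly biased distribution. Multiplication by a polynomial shifts degrees by at most $d$, and this bounds $\Phi(h)$ when $h$ is rational. We then embed a random hypercube in the product space, so that one thin slab of it looks like $Q$ and another looks like $f^2Q$. The determinant estimate compares the two slabs.

### 1.2. A Motivating Example: Influences vs. Jumps

Split $d2^d$ uniform bits into $2^d$ groups of size $d$, and let $f$ count the groups whose bits all equal $1$. Then $\|f\|_Q\ge1$ and every influence equals $2^{-d-1}$. Yet $f$ vanishes with probability at least $1/4$, so it does not transfer from its zero set. Each fixed coordinate is almost never decisive, but at a typical point *some* coordinate changes $f$ by $1$. The jump detects this and the influences do not.

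### 1.3. Related Work

**Transfer Without Density Ratios.** Transfer with unbounded $dQ/dP$ was studied for classification in [KM18, HK19]. Our setting, and the deduction of transfer from a small-ball bound, are those of [KZZ24].

**Anti-Concentration.** The invariance principle [MOO10] combined with [CW01] gives the Boolean small-ball bound $O(d\varepsilon^{1/d}+d\tau^{1/(4d+1)})$. An exponent of order $1/d$ is unavoidable in the invariance principle itself [Kan12].

Polynomial Littlewood–Offord theory instead assumes $r$ disjoint top-degree monomials with large coefficients. Following [MNV16], the bound $O(2^d\sqrt{d/r})$ was obtained in [Gre26], by an argument credited there to GPT-6 Pro. Exponential dependence on $d$ is necessary in that setting. We use the estimate of [Gre26] on rational functions, and Lemma 6.2 adapts the block argument of [MNV16, Gre26].

**Degree Filtrations.** Comparing polynomials of degrees $k$ and $k+d$ is the basis of the Hilbert function method [Smo93, NW15] and of [Gre26]. A weighted version drives the proof of the asymptotic Gotsman–Linial conjecture [Ope26]. These arguments, and the classical relation between Gram determinants and Christoffel functions, suggested the functional $\Phi$. The weakly biased distributions are those of Santha and Vazirani [SV86]. The embedded hypercube plays the part of a needle in the localization method [LS93].

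### 1.4. Overview

Sections 2 and 3 state the results, and Section 4 gives the applications. Sections 5 and 6 contain the proofs. The lower bounds are proved in Appendix A.

## 2. Transfer Learning in Product Spaces

### 2.1. Notation & Definitions

Let $Q=Q_1\otimes\dots\otimes Q_n$ be a product of arbitrary probability spaces, and let $d\ge1$. A function has *order $d$* if $f(x)=\sum_{|T|\le d}f_T(x_T)$ with real $f_T\in L^2(Q)$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Let $X,X'\sim Q$ be independent. For $R\subseteq[n]$, the point $X^R$ agrees with $X'$ on $R$ and with $X$ elsewhere. We write $X^{(\rho)}$ when $R$ contains each coordinate independently with probability $\rho$. The jump is the seminorm
$$J(f)=\Big(\mathbb E\max_i\big(f(X)-f(X^{\{i\}})\big)^2\Big)^{1/2}.$$
For $f$ of order $d$, the Efron–Stein decomposition [O'D14, Chapter 8] gives
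$$\sum_i\mathbb E\big(f(X)-f(X^{\{i\}})\big)^2\le2d\|f\|_Q^2,\qquad \mathbb E\big(f(X)-f(X^{(\rho)})\big)^2\le2d\rho\|f\|_Q^2. \tag{2.1}$$

Throughout, $P$ is any distribution with $dP/dQ\le1/\alpha$. Small-ball bounds give transfer because
$$Q\big(|f|\le\varepsilon\|f\|_Q\big)\le\alpha/2\quad\Longrightarrow\quad\|f\|_Q\le\sqrt2\,\varepsilon^{-1}\|f\|_P. \tag{2.2}$$
Indeed, the complementary event has $P$-probability at least $1/2$.

### 2.2. Main Inequality

**Theorem 2.1** (Transferability in Product Spaces). *Let $Q$ be a product distribution and let $f$ have order $d$. If $\|f\|_Q=1$, then for all $\varepsilon\in(0,1)$,*
$$Q(|f|\le\varepsilon)\le Cd\,\big(\varepsilon^{c/d}+J(f)^{1/9}\big). \tag{2.3}$$
*Consequently, without any normalization,*
$$\|f\|_Q\le(2d/\alpha)^{Cd}\,\|f\|_P+C(d/\alpha)^9J(f). \tag{2.4}$$

To deduce (2.4), suppose that its last term is smaller than $\|f\|_Q$. If its constant is large enough, the jump term in (2.3), applied to $f/\|f\|_Q$, is at most $\alpha/4$. Choose $\varepsilon$ so that the other term equals $\alpha/4$, and apply (2.2). The transfer inequalities of Section 3 follow from their small-ball bounds in the same way.

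The bound on the order cannot be dropped. The function $\max\{0,n^{-1/2}\sum_ix_i\}$ has jump $O(n^{-1/2})$ and vanishes on half of the hypercube.

## 3. Transfer Learning in the Boolean Domain

### 3.1. Background

Here $Q$ is uniform on $\{-1,1\}^n$, and order $d$ means degree at most $d$. Write $f=\sum_S\hat f(S)\chi_S$. Let $D_if$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. Then
$$\mathrm I_{\max}(f)=\max_i\mathbb E(D_if)^2,\qquad 2\,\mathbb E\max_i(D_if)^2\le J(f)^2\le4\,\mathbb E\max_i(D_if)^2 .$$
We use hypercontractivity in the form $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$ [O'D14, Chapter 9]. By Minkowski's inequality, it also holds for polynomials with values in a Euclidean space.

### 3.2. Main Inequalities

**Theorem 3.1** (Sharp Jump Threshold). *Let $f$ have degree at most $d$. If $\|f\|_Q=1$ and $\varepsilon\in(0,1)$, then*
$$Q(|f|\le\varepsilon)\le Cd\Big(J(f)+\frac1{\sqrt{\log(1/\varepsilon)}}\Big).$$
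*Consequently, without any normalization, $\|f\|_Q\le e^{Cd^2/\alpha^2}\|f\|_P+C(d/\alpha)J(f)$.*

**Theorem 3.2** (Optimal Exponents in Fixed Degree). *Let $f$ have degree at most $d$. If $\|f\|_Q=1$ and $\varepsilon\in(0,1)$, then*
$$Q(|f|\le\varepsilon)\le C_d\Big(\varepsilon^{1/d}+\sqrt{\mathrm I_{\max}(f)}\Big).$$
*Consequently, without any normalization, $\|f\|_Q\le C_d\big(\alpha^{-d}\|f\|_P+\alpha^{-1}\sqrt{\mathrm I_{\max}(f)}\big)$.*

The next proposition justifies the optimality claims. In each case, take $P$ to be $Q$ conditioned on the event in the statement.

**Proposition 3.3** (Lower Bounds). *There are polynomials on the hypercube with $\|f\|_Q=1$ and the following properties.*

1. *Degree $1$, $J(f)\le2/\sqrt n$, $\mathrm I_{\max}(f)=1/n$ and $Q(f=0)\ge c/\sqrt n$, for every even $n$.*
2. *Degree $d$, arbitrarily small jump and influences, and $Q\big(|f|\le(Cs/\sqrt d)^d\big)\ge cs$, for any given $d$ and $s\in(0,1)$.*
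3. *Degree at most $d$, $J(f)\le C\log d/d$ and $Q(f=0)\ge1/16$, for all large $d$.*

## 4. Applications

An error $\hat f-f^\star$ need not have small jumps relative to its own norm. Since our inequalities are additive, it is enough to constrain $\hat f$ and $f^\star$ separately.

### 4.1. Pooled Neural Networks

A *pooled model* is a function $M^{-1/2}\sum_{j\le M}h_j(x_{T_j})$, where $|T_j|\le d$, $|h_j|\le1$, and each coordinate lies in at most $D$ of the sets $T_j$. The scaling is the one under which independent units produce fluctuations of constant size. The $h_j$ may be ReLU networks of any width, depth and weights, with clipped outputs.

**Corollary 4.1.** *For every product target $Q$ and any two pooled models,*
$$\|\hat f-f^\star\|_Q\le(2d/\alpha)^{Cd}\|\hat f-f^\star\|_P+C(d/\alpha)^9D/\sqrt M .$$

*Proof.* The difference has order $d$ and jump at most $4D/\sqrt M$. ∎

The failure of ReLU networks observed in [KZZ24] therefore does not extend to these architectures when $M$ is large.

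### 4.2. Generalization on the Unseen

**Corollary 4.2.** *Let $\alpha\le1/2$ and $n\ge\alpha^{-2}$. A learner receives the values of $f^\star$ on a set $S\subseteq\{-1,1\}^n$ of mass at least $\alpha$, where $f^\star$ has degree at most $d$ and $\mathrm I_{\max}(f^\star)\le\tau$. Over the worst choice of $S$ and $f^\star$, the best achievable error $\|\hat f-f^\star\|_Q$ is $\Theta_d(\sqrt\tau/\alpha)$.*

*Proof.* Output an interpolant of degree at most $d$ with least maximum influence. Its error vanishes on $S$ and has maximum influence at most $4\tau$, so Theorem 3.2 gives the upper bound.

For the lower bound, take the largest even $m$ for which $S=\{x_1+\dots+x_m=0\}$ has mass at least $\alpha$. Then $c\alpha^{-2}\le m\le\alpha^{-2}$. The targets $\pm\sqrt\tau(x_1+\dots+x_m)$ agree on $S$ and are at distance $2\sqrt{\tau m}$. ∎

## 5. Proofs for the Result in Product Spaces

For $0<\varepsilon<a$, put $\Lambda=2\log(a/\varepsilon)$ and define the soft indicator
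$$\psi(z)=\frac1\Lambda\log\frac{a^2+z^2}{\varepsilon^2+z^2}.$$
It satisfies
$$0\le\psi\le1,\qquad z^2\psi(z)\le a^2/\Lambda,\qquad \psi(z)\ge\tfrac12\ \text{ if }|z|\le2\varepsilon\text{ and }\Lambda\ge4. \tag{5.1}$$

### 5.1. A Change of Measure Through Gram Determinants

In this subsection, $\mathbb E$ is the uniform expectation on $\{-1,1\}^n$. The *biases* of a distribution $\nu$ on the hypercube are $\beta_i=\mathbb E_\nu[x_i\mid x_1,\dots,x_{i-1}]$, with value $0$ on prefixes of probability zero.

**Proposition 5.1.** *Let $g$ have degree at most $d$. If $b>0$ and $|\beta_i|\le b$ for all $i$, then*
$$\big|\mathbb E_\nu\psi(g)-\mathbb E\psi(g)\big|\le4db+\frac1{b\Lambda}\,\mathbb E_\nu\sum_i\beta_i^2 .$$

Letting $\varepsilon\to0$ shows that the probability of $\{g=0\}$ changes by at most $4db$, even though both density ratios can be exponential in $n$.

We may assume $db\le1/4$. Put $q=(1+b)/2$ and $t=(1-b)/(1+b)$, so that
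$$q(1+t)=1,\qquad q(1-t)=b,\qquad t^{-d}-1\le4db.$$
Let $V_k$ be the space of functions of degree at most $k$; for $k\ge n$ this is the space of all functions. For a positive function $h$, let
$$G_k(h)=\big(\mathbb E[h\chi_S\chi_T]\big)_{|S|,|T|\le k},\qquad L_k(h)=\log\det G_k(h),\qquad L_{-1}=0,$$
and define
$$\Phi(h)=q^n(1-t)\sum_{k\ge0}t^kL_k(h)=q^n\sum_{k=0}^nt^k\big(L_k(h)-L_{k-1}(h)\big).$$
For $n=0$, this is $\log h$.

**Lemma 5.2.** *For every positive $h$, we have $\mathbb E_\nu\log h\le\Phi(h)+b^{-1}\mathbb E_\nu\sum_i\beta_i^2$.*

*Proof.* Let $h_\pm$ be the restrictions of $h$ to $x_1=\pm1$. Let $C_k^\pm$ be the Schur complement of $G_{k-1}(h_\pm)$ in $G_k(h_\pm)$. Its size is $r_k=\binom{n-1}k$, and empty determinants equal $1$.

The two restrictions of an element of $V_k$ have the form $z+u_+$ and $z+u_-$. Here $z$ is homogeneous of degree $k$ in $x_2,\dots,x_n$, and $u_\pm$ are arbitrary polynomials of degree less than $k$ in these variables. If $u_\pm$ range over a space of dimension $N$, the passage from Fourier coefficients to $(z,u_+,u_-)$ has determinant $\pm2^N$. In the new coordinates, the quadratic form of $G_k(h)$ is
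$$\tfrac12\mathbb E[h_+(z+u_+)^2]+\tfrac12\mathbb E[h_-(z+u_-)^2].$$
Eliminating $u_+$ and $u_-$, the powers of $2$ cancel and we obtain
$$\det G_k(h)=\det G_{k-1}(h_+)\,\det G_{k-1}(h_-)\,\det\frac{C_k^++C_k^-}2 .$$

Write $\log\det C_k^\pm=L_k(h_\pm)-L_{k-1}(h_\pm)=r_kc_k^\pm$, with $c_k^\pm=0$ if $r_k=0$. By Minkowski's inequality, $\det^{1/r}$ is concave on positive definite $r\times r$ matrices. Hence
$$L_k(h)\ge\frac12\sum_\pm\big(L_k(h_\pm)+L_{k-1}(h_\pm)\big)+r_k\log\cosh\frac{c_k^+-c_k^-}2 .$$
Multiply by $q^n(1-t)t^k$ and sum over $k\ge0$. The numbers $q^{n-1}t^kr_k$ sum to $1$, and they average $c_k^\pm$ to $\Phi(h_\pm)$. Jensen's inequality therefore gives
$$\Phi(h)\ge\frac{\Phi(h_+)+\Phi(h_-)}2+b\log\cosh\frac{\Phi(h_+)-\Phi(h_-)}2 .$$

For $|s|\le1$ we have $\log\cosh u\ge su-s^2$. Indeed, the Legendre transform of $\log\cosh$ at $s$ is the relative entropy of a sign of mean $s$ with respect to a fair sign, which is at most $s^2$. Taking $s=\beta_1/b$ yields
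$$\Phi(h)\ge\frac{1+\beta_1}2\Phi(h_+)+\frac{1-\beta_1}2\Phi(h_-)-\frac{\beta_1^2}b .$$
The lemma follows by induction on $n$. ∎

**Lemma 5.3.** *For $h=e^{\pm\Lambda\psi(g)}$, we have $\Phi(h)\le\mathbb E\log h+(t^{-d}-1)\Lambda$.*

*Proof.* For any positive $h$, let $\chi(x)=(\chi_S(x))_{|S|\le k}$ and set
$$K_{k,h}(x)=h(x)\,\chi(x)^\top G_k(h)^{-1}\chi(x)=\sup_{0\ne u\in V_k}\frac{h(x)u(x)^2}{\mathbb E[hu^2]},\qquad K_h=q^n(1-t)\sum_{k\ge0}t^kK_{k,h}.$$
Since $\mathbb EK_{k,h}=\dim V_k$, we have $\mathbb EK_h=1$. For the constant weight, $K_1\equiv1$ and $\Phi(1)=0$. Differentiating the determinants along a smooth path gives
$$\tfrac d{ds}\Phi(h_s)=\mathbb E[K_{h_s}\,\partial_s\log h_s]. \tag{5.2}$$

Let $w=s+g^2$ with $s>0$. If $u\in V_k$, then $\sqrt s\,u$ and $gu$ belong to $V_{k+d}$. Adding the resulting two bounds gives $hwu^2\le K_{k+d,h}\,\mathbb E[hwu^2]$ pointwise. Thus $K_{k,hw}\le K_{k+d,h}$, and so
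$$K_{hw}\le t^{-d}K_h .$$
If $w_1,w_2$ are two weights of this form, then both $K_{w_1/w_2}$ and $K_1=1$ are at most $t^{-d}K_{1/w_2}$. Therefore
$$\mathbb E(1-K_{w_1/w_2})_+=\mathbb E(K_{w_1/w_2}-1)_+\le t^{-d}-1 .$$

Now take $h_s=\big((a^2+g^2)/(s+g^2)\big)^{\pm1}$ for $\varepsilon^2\le s\le a^2$. The function $\partial_s\log h_s$ has constant sign and absolute value at most $1/s$. By (5.2), the derivative of $\Phi(h_s)-\mathbb E\log h_s$ has absolute value at most $(t^{-d}-1)/s$. Integrating from $s=a^2$, where $h_s=1$, proves the lemma. ∎

Proposition 5.1 follows by combining the two lemmas for both signs and dividing by $\Lambda$.

### 5.2. Resampling Blocks

We use [Gre26, Theorem 1.6]. It states that if $\phi:\{-1,1\}^m\to[-1,1]$ is a ratio of real polynomials of degree at most $d$, with nowhere vanishing denominator, then
$$\sum_j\mathbb E\big(\phi(y)-\phi(y^{\oplus j})\big)^2\le Cd\sqrt m,$$
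where $y^{\oplus j}$ is $y$ with bit $j$ flipped.

**Lemma 5.4.** *Let $f$ have order $d$ on a product space, and let $\varepsilon>0$. For disjoint $R_1,\dots,R_m\subseteq[n]$ and $\rho\in(0,1]$,*
$$\sum_j\Pr\big[|f(X)|\le\varepsilon,\ |f(X^{R_j})|\ge2\varepsilon\big]\le Cd\sqrt m,$$
$$\Pr\big[|f(X)|\le\varepsilon,\ |f(X^{(\rho)})|\ge2\varepsilon\big]\le Cd\sqrt\rho .$$

*Proof.* Given $X,X'$, let $g(y)=f(X^{R(y)})$, where $R(y)$ is the union of the $R_j$ with $y_j=-1$. This is a polynomial of degree at most $d$. For all $y$ and $j$, the pair $(g(y),g(y^{\oplus j}))$ has the law of $(f(X),f(X^{R_j}))$. Apply the quoted theorem to $\phi=\varepsilon^2/(\varepsilon^2+g^2)$, which changes by at least $3/10$ on the event in question.

For the second bound, take $m=\lfloor1/\rho\rfloor$ random disjoint blocks. Assign the coordinates independently, each block receiving a given coordinate with probability $\rho$. ∎

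### 5.3. Small Jumps Give a Weakly Biased Tilt

**Lemma 5.5.** *Let $f$ have order $d$ with $\|f\|_Q=1$, and let $0<\theta\le1/4$ and $\kappa>0$. There are functions $\varphi_i(x_{<i},\cdot)$ of $Q_i$-mean zero such that, for all $x$,*
$$|\varphi_i|\le4\theta,\qquad\sum_i\|\varphi_i(x_{<i},\cdot)\|_{Q_i}^2\le\kappa,$$
*and such that $\nu=\prod_i(1+\varphi_i)\,Q$ satisfies $\mathrm{TV}(\nu,f^2Q)\le2J(f)^2/\theta^2+18d/\kappa$.*

*Proof.* Let $\mathcal G_i=\sigma(X_{\le i},X'_{\le i})$ and $M_i=\mathbb E[f(X)^2\mid\mathcal G_i]$. Let $\widetilde{\Pr}$ be the law of $(X,X')$ reweighted by $f(X)^2$. Under $\widetilde\Pr$ and given $\mathcal G_{i-1}$, the variable $X_i$ has a density $p_i(\cdot)=p_i(X_{<i},\cdot)$ with respect to $Q_i$, and $X_i'\sim Q_i$ is independent of it. We have $M_i=M_{i-1}p_i(X_i)$, and we take $p_i=1$ on degenerate prefixes.

The triangle inequality in $L^2$ over the later coordinates gives
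$$M_{i-1}\Big(\sqrt{p_i(X_i)}-\sqrt{p_i(X_i')}\Big)^2\le\mathbb E\big[(f(X)-f(X^{\{i\}}))^2\mid\mathcal G_i\big]. \tag{5.3}$$
Define the symmetric set $\Gamma_i=\{(z,z'):|p_i(z)-p_i(z')|\le\theta(p_i(z)+p_i(z'))\}$, and put
$$\varphi_i^0(z)=\int\big(p_i(z)-p_i(z')\big)1_{\Gamma_i}(z,z')\,dQ_i(z').$$
If we select $X_i$ when $(X_i,X_i')\in\Gamma_i$ and $X_i'$ otherwise, the selected value has density $1+\varphi_i^0$.

On $\Gamma_i$ we have $p_i(z)\le3p_i(z')$. This gives $|\varphi_i^0|\le4\theta$ and, by Cauchy–Schwarz,
$$e_i:=\|\varphi_i^0\|_{Q_i}^2\le9\iint\Big(\sqrt{p_i(z)}-\sqrt{p_i(z')}\Big)^2dQ_i\,dQ_i .$$
By (5.3) and (2.1), $\widetilde{\mathbb E}\sum_ie_i\le18d$. Set $\varphi_i=\varphi_i^0\,1\{e_1+\dots+e_i\le\kappa\}$.

The selection rule couples $\nu$ with $f^2Q$. The two samples agree unless $\sum_ie_i>\kappa$ or some pair $(X_i,X'_i)$ falls outside $\Gamma_i$. The first event has $\widetilde\Pr$-probability at most $18d/\kappa$.

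For the second, let $T$ be the first index at which it occurs. Let $N_i$ be the martingale $\mathbb E[\max_j(f(X)-f(X^{\{j\}}))^2\mid\mathcal G_i]$. If $|u-v|>\theta(u+v)$, then $(\sqrt u-\sqrt v)^2\ge\theta^2u/2$. So (5.3) gives $N_T\ge\theta^2M_T/2$ on $\{T\le n\}$, and
$$\widetilde\Pr[T\le n]=\mathbb E[M_T1_{T\le n}]\le2\theta^{-2}\,\mathbb E[N_T1_{T\le n}]\le2J(f)^2/\theta^2. \qquad∎$$

### 5.4. The Proof of Theorem 2.1

Let $\|f\|_Q=1$, $0<\gamma\le1/(200d)$ and $J(f)\le\gamma^9$. Use $\psi$ with
$$a=\gamma,\qquad\Lambda=C_1d\log(1/\gamma),\qquad\varepsilon=\gamma e^{-\Lambda/2}=\gamma^{1+C_1d/2},$$
where $C_1$ is a large absolute constant. We will show that $Q(|f|\le\varepsilon)\le Cd\gamma$. This implies (2.3): for a given $\varepsilon$, take $\gamma=\max\{J(f)^{1/9},\varepsilon^{1/(1+C_1d/2)}\}$, and note that (2.3) is trivial if $\gamma>1/(200d)$.

Set
$$\eta=\gamma^3,\qquad w=\gamma^4,\qquad m=\lceil\gamma^{-5}\rceil^2,\qquad\lambda=\sqrt m/\eta .$$
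Apply Lemma 5.5 with $\theta=\gamma^8/16$ and $\kappa=1/\gamma$. Then $2\lambda|\varphi_i|\le1$ and $\mathrm{TV}(\nu,f^2Q)\le Cd\gamma$.

**Step 1: A random hypercube.** For $y\in\{-1,1\}^m$, let $\ell(y)=m^{-1/2}\sum_jy_j$, and put $y_0=1$. Fix $y^*$ with $\ell(y^*)=1$, which exists because $m$ is a square.

We construct points $Z(y)$ of the product space, for all $y$ at once, one coordinate at a time. At step $i$, write $\varphi=\varphi_i(Z(y^*)_{<i},\cdot)$.

- With probability $1-\eta$, set $j_i=0$ and draw a single value $X_i^{+}=X_i^{-}$ from $Q_i$.
- Otherwise, draw $j_i$ uniformly from $[m]$. Draw $(X_i^+,X_i^-)$ with density $1+\lambda(\varphi(x^+)-\varphi(x^-))$ with respect to $Q_i\otimes Q_i$.

Let $Z(y)_i$ be $X_i^+$ or $X_i^-$ according to the sign $y_{j_i}$. Each coordinate of $Z(y)$ depends on at most one bit of $y$. Hence, for every outcome of the construction, $g(y)=f(Z(y))$ is a polynomial of degree at most $d$.

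**Step 2: The law of two vertices.** For $s\in\{0,1\}$, call a pair $(y,y')$ *$s$-good* if

- $|\ell(y)-s|\le\eta$ and $|\ell(y')-s|\le\eta$,
- the set $A=\{j:y_j\ne y'_j\}$ has size at least $m/4$, and
- $y=y^*$ in the case $s=1$.

Put $\rho=\eta|A|/m\in[\eta/4,\eta]$. Let $U\sim Q$ if $s=0$ and $U\sim\nu$ if $s=1$. Let $U^{(\rho)}$ be obtained by resampling each coordinate from $Q_i$ with probability $\rho$. We claim that for every fixed $s$-good pair,
$$\mathrm{TV}\big((Z(y),Z(y')),\,(U,U^{(\rho)})\big)\le C\gamma. \tag{5.4}$$

Condition on the first $i-1$ steps, and write $(z,z')=(Z(y)_i,Z(y')_i)$. On $\{j_i\notin A\}$ we have $z=z'$. The sub-probability densities of $z$ on this event, and of $(z,z')$ on its complement, are
$$1-\rho+\frac{\ell(y)+\ell(y')}2\varphi(z)\qquad\text{and}\qquad\rho+\frac{\ell(y)-\ell(y')}2\big(\varphi(z)-\varphi(z')\big).$$
For $(U,U^{(\rho)})$, the corresponding densities without and with resampling are $(1-\rho)(1+s\varphi(z))$ and $\rho(1+s\varphi(z))$. These are at least $1/4$ and $\eta/8$ respectively. Each differs from its counterpart by at most $3\eta\|\varphi\|_{Q_i}$ in $L^2$. So the $\chi^2$-divergence of step $i$, and hence its relative entropy, is at most $C\eta\|\varphi\|_{Q_i}^2$.

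The reference kernel depends only on $Z(y)_{<i}$, since either $s=0$ or $y=y^*$. By the chain rule and convexity, the relative entropy between the two laws in (5.4) is at most $C\eta\kappa=C\gamma^2$. Pinsker's inequality proves the claim.

**Step 3: Comparing two slabs.** Let $\pi_s$ be the distribution on $\{-1,1\}^m$ proportional to $e^{-|\ell(y)-s|/w}$. Since $w\ge2/\sqrt m$, Stirling's formula shows that $\{|\ell-s|\le w\}$ has uniform measure at least $cw$. Hence the density of $\pi_s$ is at most $(C/w)e^{-|\ell-s|/w}$.

Flipping one bit changes the density by a factor of at most $e^{2\gamma}$, so the biases of $\pi_s$ are at most $\gamma$. The chain rule and Pinsker's inequality give $\mathbb E_{\pi_s}\sum_j\beta_j^2\le2\log(C/w)$.

Apply Proposition 5.1 to $\pi_0$ and to $\pi_1$, with $b=1/(200d)$. If $C_1$ is large enough, then for every outcome of the construction,
$$\big|\mathbb E_{\pi_0}\psi(g)-\mathbb E_{\pi_1}\psi(g)\big|\le2\Big(0.02+\frac{400\,d\log(C/w)}\Lambda\Big)\le0.1. \tag{5.5}$$

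The density bound also gives $\pi_s(|\ell-s|>\eta)\le(C/w)e^{-1/\gamma}$. By Chebyshev's inequality, it gives $\pi_s$-mass at most $C/(wm)$ to any Hamming ball of radius $m/4$. So, except with probability $C\gamma$, two independent samples from $\pi_0$ form a $0$-good pair, and $y^*$ and a sample from $\pi_1$ form a $1$-good pair. All such samples are drawn independently of $Z$.

**Step 4: The slab $\ell\approx1$.** For $\rho\le\eta$, (5.1) and (2.1) give
$$\mathbb E\big[f(X)^2\psi(f(X^{(\rho)}))\big]\le2\,\mathbb E\big(f(X)-f(X^{(\rho)})\big)^2+2\gamma^2/\Lambda\le Cd\gamma .$$
Together with (5.4) and the bound on $\mathrm{TV}(\nu,f^2Q)$, this shows that $\mathbb E_{\pi_1}\psi(g)$ has expectation at most $Cd\gamma$. Hence the event $B=\{\mathbb E_{\pi_1}\psi(g)>0.1\}$ has probability at most $Cd\gamma$.

**Step 5: The slab $\ell\approx0$.** Outside $B$, (5.5) gives $\mathbb E_{\pi_0}\psi(g)\le0.2$. By (5.1), it follows that $\pi_0(|g|\ge2\varepsilon)\ge1/2$. For independent $y,y'\sim\pi_0$, we therefore have
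$$\Pr[|g(y)|\le\varepsilon]\le\Pr[B]+2\Pr\big[|g(y)|\le\varepsilon,\ |g(y')|\ge2\varepsilon\big].$$
By (5.4), the left side is at least $Q(|f|\le\varepsilon)-C\gamma$. By (5.4) and Lemma 5.4, the last probability is at most $C\gamma+Cd\sqrt\eta$. Thus $Q(|f|\le\varepsilon)\le Cd\gamma$. ∎

## 6. Proofs for the Results in the Boolean Domain

Throughout this section, $\|f\|_Q=1$.

### 6.1. The Proof of Theorem 3.1

Let $\nu=f^2Q$, with biases $\beta_i$. Let $f_\pm$ be the values of $f$ at $x_i=\pm1$. The bias of $x_i$ given *all* other coordinates is
$$\tilde\beta_i=\frac{f_+^2-f_-^2}{f_+^2+f_-^2},\qquad\text{and it satisfies}\qquad f^2\tilde\beta_i^2\le8(D_if)^2 .$$
We have $\beta_i=\mathbb E_\nu[\tilde\beta_i\mid x_{<i}]$. Jensen's inequality, and Doob's $L^2$ inequality for the martingale $\mathbb E_\nu[\max_j|\tilde\beta_j|\mid x_{<i}]$, give
$$\mathbb E_\nu\sum_i\beta_i^2\le8d,\qquad\mathbb E_\nu\max_i|\beta_i|\le4J(f). \tag{6.1}$$

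Use $\psi$ with $a=1$; we may assume $\Lambda\ge4$. For $j\ge0$, put $b_j=2^j\Lambda^{-1/2}$. Let $T_j$ be the first $i$ with $|\beta_i|>b_j$, or $n+1$ if there is none, and put $T_{-1}=1$. The event $\{T_j=i\}$ is determined by $x_{<i}$.

Let $\nu_j$ follow $\nu$ on the coordinates $i<T_j$ and be unbiased afterwards. Then $\nu_{-1}=Q$, and $\nu_j=\nu$ for large $j$.

Condition on the coordinates before $T_{j-1}$, on which $\nu_j$ and $\nu_{j-1}$ both agree with $\nu$. The remaining coordinates are uniform under $\nu_{j-1}$ and have biases at most $b_j$ under $\nu_j$. Proposition 5.1, applied to the restriction of $f$, gives
$$\big|\mathbb E_{\nu_j}\psi(f)-\mathbb E_{\nu_{j-1}}\psi(f)\big|\le4db_j\,\nu(T_{j-1}\le n)+\frac1{b_0\Lambda}\mathbb E_\nu\sum_{T_{j-1}\le i<T_j}\beta_i^2 .$$
We have $\sum_{j\ge1}b_j1\{T_{j-1}\le n\}\le4\max_i|\beta_i|$. Summing over $j$ and using (6.1),
$$\big|\mathbb E_\nu\psi(f)-\mathbb E_Q\psi(f)\big|\le64\,d\,J(f)+12d/\sqrt\Lambda .$$
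By (5.1), $\mathbb E_\nu\psi(f)\le1/\Lambda$ and $Q(|f|\le\varepsilon)\le2\,\mathbb E_Q\psi(f)$. The theorem follows. ∎

### 6.2. The Proof of Theorem 3.2

Here $\lesssim$ hides constants that depend only on $d$. Put
$$\tau=\mathrm I_{\max}(f),\qquad W_k=\sum_{|S|=k}\hat f(S)^2,\qquad W_{>k}=\sum_{l>k}W_l .$$
The top Fourier level may have negligible weight, and a lower level may be cancelled by higher ones at some points. We account for these points with polynomial weights.

**Lemma 6.1.** *Let $R_1,\dots,R_m$ be disjoint, and let $\xi_j=1\{|f(X)|\le\varepsilon,\ |f(X^{R_j})|\ge2\varepsilon\}$. For every vector-valued polynomial $F$ of degree at most $d^2$,*
$$\sum_j\mathbb E\big[|F(X)|^2\xi_j\big]\lesssim\sqrt m\;\mathbb E|F|^2 .$$

*Proof.* For $I\subseteq[m]$, let $F_I$ be the average of $F$ over the coordinates in $\bigcup_{j\in I}R_j$. Conditioning on the other coordinates and applying Lemma 5.4 gives
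$$\sum_{j\in I}\mathbb E\big[|F_I(X)|^2\xi_j\big]\lesssim\sqrt m\;\mathbb E|F|^2. \tag{6.2}$$

Let $I$ contain each index independently with probability $\rho$. For fixed $j$ and $x$, the function $p(\rho)=\mathbb E_I[F_I(x)\mid j\in I]$ is a polynomial of degree at most $d^2$, with $p(0)=F_{\{j\}}(x)$. Jensen's inequality and the equivalence of norms on univariate polynomials of bounded degree give
$$\int_0^1\mathbb E_I\big[1_{j\in I}|F_I(x)|^2\big]\,d\rho\ge\int_0^1\rho\,|p(\rho)|^2d\rho\gtrsim|F_{\{j\}}(x)|^2 .$$
Averaging (6.2) over $I$ and $\rho$ thus proves the claim with $F_{\{j\}}$ in place of $F$ in the $j$th term. Finally, Parseval's identity gives $\sum_j\mathbb E|F-F_{\{j\}}|^2\le d^2\,\mathbb E|F|^2$. ∎

**Lemma 6.2.** *Suppose that $W_k>0$. There is a vector-valued polynomial $H_k$ of degree at most $d$, with $\mathbb E|H_k|^2\lesssim W_{>k}/W_k$, such that every $F$ as in Lemma 6.1 satisfies*
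$$\mathbb E\big[|F|^2\,1\{|f|\le\varepsilon,\ |H_k|<1\}\big]\lesssim\frac{\varepsilon^{1/d}+\sqrt\tau}{\sqrt{W_k}}\;\mathbb E|F|^2 .$$

*Proof.* For $k=0$, take $H_0=2(f-\mathbb Ef)/\mathbb Ef$. The event is empty unless $\varepsilon>\sqrt{W_0}/2$, and in that case the bound is trivial.

Let $k\ge1$ and $W=W_k$. For a sufficiently small $c_d>0$, put
$$m=\big\lfloor c_d\min\{W/\tau,\ (W/\varepsilon^2)^{1/k}\}\big\rfloor .$$
Note that $(\varepsilon^2/W)^{1/2k}\le\varepsilon^{1/d}/\sqrt W$. So if $m=0$, the bound is trivial with $H_k=0$. Otherwise it suffices to prove the bound $m^{-1/2}\mathbb E|F|^2$.

*Choosing the blocks.* Give each set $S$ the weight $\hat f(S)^2$. Colour the coordinates with $k$ colours, and call a $k$-set *rainbow* if it contains every colour. By averaging, some colouring gives the rainbow sets total weight at least $2A$, where $A=k^{-k}W/2$.

The *load* of a coordinate is the total weight of the $k$-sets containing it. The loads sum to $kW$, and each is at most $\tau\le A/(2km)$. We can therefore split each colour class into $\lesssim m$ parts, each of total load at most $A/(km)$.

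A *cell* is a union of $k$ parts of distinct colours. There are $N\lesssim m^k$ cells, and each rainbow set lies in exactly one. For a cell $R$, let
$$v(R)=\sum_{T\subseteq R\text{ rainbow}}\hat f(T)^2,\qquad e(R)=\sum_{|S|>k,\ S\cap R\text{ rainbow}}\hat f(S)^2 .$$
Each $S$ has at most $2^d$ rainbow subsets, so $\sum_Re(R)\le2^dW_{>k}$.

Suppose that fewer than $m$ cells have been chosen. The rainbow sets meeting them weigh at most $A$, so the cells disjoint from them have $\sum v(R)\ge A$. Cells with $v(R)<A/(3N)$ contribute at most $A/3$ to this sum. So do cells with $e(R)>3\cdot2^dW_{>k}v(R)/A$. Hence we can greedily choose disjoint cells $R_1,\dots,R_m$ with
$$v(R_j)\gtrsim Wm^{-k},\qquad e(R_j)\lesssim v(R_j)\,W_{>k}/W .$$
If $c_d$ is small enough, then $v(R_j)\ge64\varepsilon^2$.

*Using the blocks.* Fix the coordinates of $x$ outside $R_j$. The Fourier coefficients of the restriction of $f$ on the rainbow sets $T\subseteq R_j$ form a vector $(\hat f(T))_T+E_j(x)$. Here $E_j$ has degree at most $d$ and $\mathbb E|E_j|^2=e(R_j)$. Define
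$$H_k=\Big(\sqrt{8/(m\,v(R_j))}\;E_j\Big)_{j\le m},$$
so that $\mathbb E|H_k|^2\lesssim W_{>k}/W$.

If $|H_k(x)|<1$, then $|E_j(x)|^2\le v(R_j)/4$ for at least half of the indices $j$. For these indices, the restriction has $L^2$ norm at least $4\varepsilon$. By hypercontractivity and the Paley–Zygmund inequality, its absolute value is at least $2\varepsilon$ with probability at least $9^{-d}/2$. Therefore
$$m\cdot1\{|f(X)|\le\varepsilon,\ |H_k(X)|<1\}\lesssim\sum_j\mathbb E[\xi_j\mid X].$$
Multiply by $|F(X)|^2$ and apply Lemma 6.1. ∎

*Proof of Theorem 3.2.* Let $k_1$ maximize $W_k$. As long as $W_{>k_r}>0$, let $k_{r+1}$ maximize $W_k$ over $k>k_r$. The process stops at some $s\le d+1$, and then $H_{k_s}=0$.

Put $F_1=1$ and $F_r=H_{k_1}\otimes\dots\otimes H_{k_{r-1}}$, which has degree at most $d^2$. By Hölder's inequality and hypercontractivity,
$$\mathbb E|F_r|^2\lesssim\prod_{l<r}\frac{W_{k_{l+1}}}{W_{k_l}}=\frac{W_{k_r}}{W_{k_1}}\le(d+1)W_{k_r}.$$
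For each $x$, the first $r$ with $|H_{k_r}(x)|<1$ satisfies $|F_r(x)|\ge1$. Lemma 6.2 now gives
$$Q(|f|\le\varepsilon)\le\sum_{r\le s}\mathbb E\big[|F_r|^2\,1\{|f|\le\varepsilon,\ |H_{k_r}|<1\}\big]\lesssim\big(\varepsilon^{1/d}+\sqrt\tau\big)\sum_{r\le s}\sqrt{W_{k_r}}\lesssim\varepsilon^{1/d}+\sqrt\tau. \qquad∎$$

## 7. Conclusion

For independent covariates, bounded interaction order and polynomially small jumps are enough for transfer. Maximum influence gives the correct threshold in fixed degree, but it loses an exponential factor as the degree grows. Two questions remain open.

1. None of our three inequalities is optimal in all parameters at once, and we do not expect the exponent $9$ in Theorem 2.1 to be sharp. Does $Q(|f|\le\varepsilon)\le Cd\,(\varepsilon^{1/d}+J(f))$ hold on every product space, for $f$ of order $d$ and unit norm?
2. Proposition 5.1 allows weak dependence between coordinates, at a cost in entropy. Is there a dimension-free version of Theorem 2.1 for dependent targets, such as high-temperature Ising models?

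## Appendix A. The Proof of Proposition 3.3

Let $\ell=n^{-1/2}\sum_ix_i$.

**Item 1.** Take $f=\ell$.

**Item 2.** Take $f=\ell^d/\|\ell^d\|_Q$ and let $n\to\infty$. The jump, and with it every influence, tends to zero. By the central limit theorem, $\|\ell^d\|_Q^2\to(2d-1)!!\ge(d/e)^d$, and $Q(|\ell|\le s)\ge cs$ for large $n$.

**Item 3.** Let $n=\lfloor d^2/(4\log_2d)\rfloor$. Let $T_1,\dots,T_{2^d}$ be independent sets, each formed by $d$ uniform draws from $[n]$ with replacement. Let $f(x)$ count the indices $j$ for which $x$ equals $1$ on $T_j$. For fixed $x$ with coordinate average $\bar x$, the variable $f(x)$ is binomial with mean $\mu(x)=(1+\bar x)^d$.

*Zeros.* If $\bar x\le0$, then $\Pr[f(x)=0]\ge(1-2^{-d})^{2^d}\ge1/4$. So $Q(f=0)$ has mean at least $1/8$, and it is at least $1/16$ with probability at least $1/16$.

*Norm.* For large $d$, we have $d-\mathbb E|T_1|\ge\binom d2/n-\binom d3/n^2\ge\log_2d$. By Jensen's inequality,
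$$\|\mu\|_Q\ge\mathbb E_Q\mu=\mathbb E\,2^{d-|T_1|}\ge d .$$
Also $\mathbb E\|f-\mu\|_Q^2\le\mathbb E_Q\mu\le\|\mu\|_Q^2/d$. Hence $\|f\|_Q\ge\|\mu\|_Q/2$ except with probability $4/d$.

*Jump.* Changing $x_i$ changes $f$ by at most the number of $j$ such that $i\in T_j$ and $x$ equals $1$ on $T_j\setminus\{i\}$. For fixed $x$, this number is binomial with mean at most
$$\frac{2d}n\Big(1+\bar x+\frac2n\Big)^{d-1}\le\frac{Cd}n\big(1+\mu(x)\big).$$
Chernoff's bound and a union bound over $i$ give
$$\mathbb E\,J(f)^2\le C\Big(\frac{d^2}{n^2}\|\mu\|_Q^2+\log^2n\Big)\le C\Big(\frac{\log d}d\Big)^2\|\mu\|_Q^2 .$$
By Markov's inequality, $J(f)\le C(\log d/d)\|\mu\|_Q$ except with probability $1/100$.

For large $d$, all three properties hold together with positive probability. Normalizing $f$ completes the proof. ∎
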